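\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\Sgd}{\textsc{Sgd}}
\newcommand{\Adam}{\textsc{Adam}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mm}{\bm{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wth}{\widehat{\theta}}
\newcommand{\wmm}{\widehat{\bm{m}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{A Simple Proof of the Escaping Time Theorem for \Sgd\ and \Adam\\
under Heavy-Tailed Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

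\begin{document}
\maketitle

\begin{abstract}
Zhou et al.\ model \Sgd\ and \Adam\ by L\'evy-driven stochastic differential
equations (SDEs). Their main theorem says that the normalized escaping time from
a local basin has, asymptotically, the Laplace transform of a standard
exponential variable. This work gives a short proof. We cut time into
deterministic blocks and call a jump big only if it exceeds a fixed size. Then
(1) the small jumps are controlled by Doob's maximal inequality alone, (2) the
algorithm enters only through two pathwise estimates, and (3) the escaping time
is squeezed between two geometric variables. No exponential martingale
inequality, It\^o formula or Markov property of the algorithm is needed. The
proof covers both algorithms, every Laplace parameter $u>-1$ and starting points
near the boundary. It also removes three hypotheses on the trajectory of \Adam.
\end{abstract}

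\section{Introduction}

Gradient noise in deep learning is often observed to have heavy
tails~\cite{simsekli}. Starting from this observation, Zhou et al.~\cite{zhou}
compare stochastic gradient descent (\Sgd) with \Adam~\cite{adam} through SDEs
driven by $\alpha$-stable noise of small amplitude $\eps$. Their comparison rests
on one result~\cite[Theorem~1]{zhou}: the escaping time $\Gamma$ from a local
basin is nearly exponential, with an explicit rate $\lambda$ of order
$\eps^\alpha$.

The mechanism is simple. The process waits near the minimum until one jump
throws it out. The known proofs are nevertheless long, because they have to
exclude all other ways of escaping. In~\cite{zhou}, following~\cite{pav}, this is
done by showing that between two big jumps the process tracks its noise-free
trajectory within a power of $\eps$, except with probability $\exp(-\eps^{-p})$.

In this work we show that a much weaker estimate suffices. Our contributions are
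as follows.

Firstly, we replace the exponential estimates by a variance computation. The
jumps of size at most $\delta$ contribute variance
$O(\eps^\alpha\delta^{2-\alpha})$ per unit time. This has the same order in
$\eps$ as $\lambda$, but its constant vanishes with $\delta$. So for a small
\emph{fixed} $\delta$ these jumps change the escaping rate only by a small
fraction, which is all that the theorem requires.

Next, we replace the renewal argument at the jump times by deterministic blocks.
Each block is long enough for the process to relax, and short enough that two big
jumps in it are negligible. Only the noise has to be independent from block to
block, so the memory of \Adam\ causes no difficulty.

Finally, we prove the relaxation of \Adam\ from a strict Lyapunov function. This
makes the three trajectory conditions in~\cite[Assumption~2]{zhou} unnecessary.

\section{Related Work}

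Escape by a single big jump goes back to Godovanchuk~\cite{god}. Imkeller and
Pavlyukevich~\cite{ip} proved the exponential law in one dimension by separating
big from small jumps, and we keep this idea. The closest work is that of
Pavlyukevich~\cite{pav}, who treated gradient systems in $\R^d$ with
multiplicative regularly varying noise, for all $u>-1$. His threshold for a big
jump is a power of $\eps$, and the small jumps are handled by exponential
inequalities. Zhou et al.~\cite{zhou} adapted that proof to \Adam. Wang and
Rhee~\cite{wr1,wr2} derive exit laws from uniform sample-path large deviations and
a regeneration framework for Markov chains. Their theory also covers clipped
dynamics, where an escape takes several jumps, which we do not consider.

Several of our ingredients are borrowed. A fixed threshold, combined with Doob's
inequality and well separated big jumps, was used by Hintze and
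Pavlyukevich~\cite{hp} to prove a functional limit theorem for integrated
Ornstein--Uhlenbeck processes. Fixed thresholds also appear in~\cite{wr1}.
Cutting time into blocks is classical in metastability~\cite{ov}. The energy of
\Adam\ appears in Barakat and Bianchi~\cite{bb} and in~\cite{zhou}. Adding a
cross term to an energy is a standard device for damped systems~\cite{hj}, and
the resulting bound is an instance of input-to-state stability~\cite{sontag}.
What we add is the observation that these elementary tools already give the sharp
escaping law, exponential moments included.

\section{L\'evy-driven SDEs of \Sgd\ and \Adam}\label{sec:sde}

\subsection{Gradient Noise}
Let $L$ be a symmetric $\alpha$-stable L\'evy process in $\R^d$, $0<\alpha<2$,
with respect to a filtration $(\FF_t)$ satisfying the usual conditions.
Independent coordinates and isotropic noise are both allowed. The L\'evy measure
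$\nu$ is symmetric and obeys $\nu(x\mathcal V)=x^{-\alpha}\nu(\mathcal V)$ for
$x>0$. As in~\cite{zhou}, let
\[
\Theta(x)=\nu(\|y\|>x)=\tfrac2\alpha x^{-\alpha},\qquad
m(\mathcal V)=\lim_{x\to\infty}\frac{\nu(x\mathcal V)}{\Theta(x)}
=\tfrac\alpha2\,\nu(\mathcal V).
\]
The normalization $2/\alpha$ plays no role. The jumps of $\eps L$ form a Poisson
point process of intensity $\eps^\alpha\,dt\,\nu(dy)$.

\subsection{The Two SDEs}
Let $F$ be the objective and $f_{\mathcal S_t}$ the mini-batch loss at time $t$.
The SDE of \Sgd\ is
\begin{equation}\label{sgd}
d\theta_t=-\nabla F(\theta_t)\,dt+\eps\Sigma_t\,dL_t,
\end{equation}
and the SDE of \Adam\ is
\begin{equation}\label{adam}
\begin{gathered}
d\theta_t=-\mu_tQ_t^{-1}\mm_t\,dt+\eps Q_t^{-1}\Sigma_t\,dL_t,\\
d\mm_t=\beta_1(\nabla F(\theta_t)-\mm_t)\,dt,\qquad
dv_t=\beta_2([\nabla f_{\mathcal S_t}(\theta_t)]^2-v_t)\,dt.
\end{gathered}
\end{equation}
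Here $\mm_0=0$, $v_0\ge0$, $\mu_t=(1-e^{-\beta_1t})^{-1}$,
$\omega_t=(1-e^{-\beta_2t})^{-1}$ and
$Q_t=\operatorname{diag}(\sqrt{\omega_tv_t}+q)$ with a constant $q>0$. For \Sgd\
we put $Q_t=I$ and $\mm_t=0$. We consider any adapted c\`adl\`ag solution whose
noise coefficient $G_t=Q_t^{-1}\Sigma_t$ is predictable.

\section{Analysis of the Escaping Time}\label{sec:main}

Let the basin $\Omega$ be an open set containing a minimum $\theta^*$. We
normalize $\theta^*=0$ and $F(0)=0$. Write $D(y)=\dist(y,\R^d\setminus\Omega)$ and
$\Omega^{-a}=\{D\ge a\}$. Let $A=Q_{\theta^*}^{-1}\Sigma_{\theta^*}$ be the limit
of $G_t$ at the minimum, in the sense made precise below. The escaping time, the
escaping set and the escaping rate are
\[
\Gamma=\inf\{t\ge0:\theta_t\notin\Omega^{-\eps^\gamma}\},\qquad
\W=\{y:Ay\notin\Omega^{-\eps^\gamma}\},\qquad
\lambda=m(\W)\Theta(\eps^{-1})=\eps^\alpha\nu(\W).
\]

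\begin{defn}\label{def:free}
The noise-free trajectory from $y$ at time $s$ is the solution $\wth$
of~\eqref{sgd}, or $(\wth,\wmm)$ of the first two equations in~\eqref{adam}, with
the $dL$ term deleted, the same $Q_t$, and $\wth_s=y$, $\wmm_s=0$.
\end{defn}

The following assumptions are needed only up to time $\Gamma$. Their constants
are deterministic and do not depend on $\eps$ or $\theta_0$.

\begin{assum}\label{as:F}
$F$ is bounded, $\mu$-strongly convex and $\ell$-smooth in $\Omega$: for
$x,y\in\Omega$,
\[
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac\mu2\|y-x\|^2,\qquad
\|\nabla F(x)-\nabla F(y)\|\le\ell\|x-y\|.
\]
\end{assum}

\begin{assum}\label{as:adam}
For \Adam, $0<\beta_1\le\beta_2\le2\beta_1$ and $\sqrt{v_{t,i}}\le v_{\max}$ for
all $t,i$.
\end{assum}

\begin{assum}[Meaning of $\Omega$, $A$ and $m(\W)$]\label{as:model}\leavevmode
\begin{itemize}
\item[(a)] $\Omega$ is a basin: for all small $a>0$, noise-free trajectories from
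$\Omega^{-a}$ stay in $\Omega^{-a}$.
\item[(b)] $G_t$ is bounded and tends to $A$ at the minimum: for each $\eta>0$
there are $b,S_0>0$ such that $\|G_t-A\|\le\eta$ whenever $t\ge S_0$ and
$\|\theta\|\le b$ throughout $[t-S_0,t)$.
\item[(c)] $\kappa:=\nu\{y:Ay\notin\Omega\}>0$ and
$\nu\{y:Ay\in\partial\Omega\}=0$.
\end{itemize}
\end{assum}

Assumption~\ref{as:F} is that of~\cite{zhou}. Assumption~\ref{as:adam} is only a
part of theirs. We omit the sign condition on
$\int_0^\Gamma\langle\nabla F/(1+F),\mu_sQ_s^{-1}\mm_s\rangle ds$, the bound on
$\mm_t-\wmm_t$, and the bound $\|\wmm_t\|\ge\tau\|\nabla F(\wth_t)\|$. The last
omission matters, since at $t=0$ that bound forces $\theta_0=\theta^*$.

Assumption~\ref{as:model} is not displayed in~\cite{zhou}. It spells out
properties of the model that are used there. Invariance of the inner basin under
the noise-free dynamics enters Step~3 of their upper bound. Continuity of
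$Q^{-1}\Sigma$ at $\theta^*$, which implies the limit in (b), and negligibility of
the boundary enter their ``basic inequalities''. Boundedness enters the proof of
their Lemma~3, and $m(\W)$ is taken to be non-zero. Sec.~\ref{sec:basin} discusses
these conditions.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:F}--\ref{as:model} hold and let $\gamma,\rho\in(0,1)$.
There is $\eps_0>0$ such that for all $\eps\le\eps_0$,
$\theta_0\in\Omega^{-2\eps^\gamma}$ and $-1+\rho<u\le1/\rho$, both \Sgd\
in~\eqref{sgd} and \Adam\ in~\eqref{adam} satisfy
\[
\frac{1-\rho}{1+u+\rho}\le
\EE\big[\exp\big(-u\,m(\W)\Theta(\eps^{-1})\Gamma\big)\big]
\le\frac{1+\rho}{1+u-\rho}.
\]
\end{thm}

The proof is in Appendix~\ref{app:main}. Letting $\rho=\rho(\eps)$ tend to $0$
slowly, we obtain the bounds for each $u>-1$ and all small $\eps$. This
is~\cite[Theorem~1]{zhou}, whose further smallness conditions are absorbed in
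$\eps_0$. The exponent $\gamma$, which is small there, may be any number in
$(0,1)$. The proof also bounds the whole tail of $\Gamma$, see~\eqref{tail}, and
this gives $\lambda\,\EE\Gamma\to1$.

\subsection{Which Basins Are Covered}\label{sec:basin}
Some condition like (a) is unavoidable. Take $F=y_1^2+100y_2^2$, and let $\Omega$
be a thin neighborhood of the segment from $(-1,-1)$ to $(1,1)$. The gradient flow
from $(\frac12,\frac12)$ leaves $\Omega$ in bounded time, so $\lambda\Gamma\to0$
in probability for \Sgd. On the other hand, (a) holds for basins cut out by a
height, such as the quadratic basins to which~\cite{zhou} applies the theorem.

\begin{prop}\label{prop:level}
Let Assumptions~\ref{as:F} and~\ref{as:adam} hold, with $\Omega$ convex and $F$
constant on $\partial\Omega$. For \Adam, let $Q_t$ have bounded condition number.
Then Assumption~\ref{as:model}(a) holds.
\end{prop}

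The proof is in Appendix~\ref{app:level}, and Theorem~\ref{thm:main} does not
depend on it. The condition number is bounded if the entries of $v_t$ are bounded
away from zero, or if $v_0=0$ and the sample gradients are bounded in $\Omega$.

Condition (b) gives $v_t$ time to forget its past. It holds, for example, if
$\Sigma_t$ and the squared gradient in~\eqref{adam} are bounded continuous
functions of $\theta_{t-}$. The second half of (c) is automatic for convex
$\Omega$. Indeed, the sets $\{y:Ay\in x\,\partial\Omega\}$, $1\le x\le2$, are
disjoint, have comparable measures, and lie in a set of finite measure.

\subsection{Why a Variance Bound Suffices}
A block of length $T=\eps^{-\alpha/2}$ contains a jump of $\eps L$ in $\W$ with
probability about $\lambda T$. Three accidents can break the link between such a
jump and an escape. The small jumps may add up to more than a tolerance $r$, with
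probability $O(\lambda T\delta^{2-\alpha}/r^2)$. A big jump may be accompanied by
another, or come close to an end of the block, with probability $o(\lambda T)$. A
jump may be huge or aim close to $\partial\Omega$, with probability a small
multiple of $\lambda T$. Choosing $\delta$ after $r$ makes the total an
arbitrarily small fraction of $\lambda T$.

This count takes the place of the two exponential inequalities and the tracking
lemma in~\cite[Lemmas~1--3]{zhou} and~\cite[Lemmas~4.1--4.3]{pav}. The renewal
series and its remainder terms are replaced by a product over blocks.

\section{Conclusion}
The escaping law of the L\'evy-driven SDEs of \Sgd\ and \Adam\ follows from a
Lyapunov inequality, Gr\"onwall's lemma and Doob's inequality. The drift only has
to return the process to the minimum without pushing it out of the basin. The
two algorithms therefore differ in their escaping rates only through the matrix
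$A$ and the noise parameters.

\section*{Broader Impacts}
This work concerns the SDE models of~\cite{zhou}. It makes no new claim about the
discrete algorithms or their generalization.

{\small
\begin{thebibliography}{99}
\bibitem{simsekli} U.~\c{S}im\c{s}ekli, L.~Sagun and M.~G\"urb\"uzbalaban. A
tail-index analysis of stochastic gradient noise in deep neural networks.
\emph{ICML}, 2019.
\bibitem{zhou} P.~Zhou, J.~Feng, C.~Ma, C.~Xiong, S.~Hoi and W.~E. Towards
theoretically understanding why SGD generalizes better than ADAM in deep
learning. \emph{NeurIPS}, 2020. arXiv:2010.05627.
\bibitem{adam} D.~Kingma and J.~Ba. Adam: a method for stochastic optimization.
\emph{ICLR}, 2015.
\bibitem{pav} I.~Pavlyukevich. First exit times of solutions of stochastic
differential equations driven by multiplicative L\'evy noise with heavy tails.
\emph{Stoch. Dyn.}, 11:495--519, 2011.
\bibitem{god} V.~Godovanchuk. Asymptotic probabilities of large deviations due to
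large jumps of a Markov process. \emph{Theory Probab. Appl.}, 26:314--327, 1982.
\bibitem{ip} P.~Imkeller and I.~Pavlyukevich. First exit times of SDEs driven by
stable L\'evy processes. \emph{Stochastic Process. Appl.}, 116:611--642, 2006.
\bibitem{wr1} X.~Wang and C.-H.~Rhee. Large deviations and metastability analysis
for heavy-tailed dynamical systems. arXiv:2307.03479.
\bibitem{wr2} X.~Wang and C.-H.~Rhee. First-exit time analysis for truncated
heavy-tailed dynamical systems. arXiv:2602.07968.
\bibitem{hp} R.~Hintze and I.~Pavlyukevich. Small noise asymptotics and first
passage times of integrated Ornstein--Uhlenbeck processes driven by
$\alpha$-stable L\'evy processes. \emph{Bernoulli}, 20:265--281, 2014.
\bibitem{ov} E.~Olivieri and M.~E.~Vares. \emph{Large Deviations and
Metastability}. Cambridge University Press, 2005.
\bibitem{bb} A.~Barakat and P.~Bianchi. Convergence and dynamical behavior of the
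ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.},
31:244--274, 2021. arXiv:1810.02263.
\bibitem{hj} A.~Haraux and M.~A.~Jendoubi. \emph{The Convergence Problem for
Dissipative Autonomous Systems}. Springer, 2015.
\bibitem{sontag} E.~Sontag. Smooth stabilization implies coprime factorization.
\emph{IEEE Trans. Automat. Control}, 34:435--443, 1989.
\bibitem{stein} E.~M.~Stein. \emph{Singular Integrals and Differentiability
Properties of Functions}. Princeton University Press, 1970.
\end{thebibliography}}

\appendix

\section{Structure of the Appendix}
Appendix~\ref{app:aux} fixes notation and states three lemmas.
Appendix~\ref{app:proofs} proves the results of Sec.~\ref{sec:main}, and
Appendix~\ref{app:lemmas} proves the lemmas.

\section{Notations and Auxiliary Lemmas}\label{app:aux}

\subsection{Notations}
The accumulated noise, and its oscillation on an interval $I$ with left endpoint
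$s$, are
\[
N_t=\eps\int_0^{t\wedge\Gamma}G_w\,dL_w,\qquad
\osc I=\sup_{w\in I}\|N_w-N_s\|.
\]
A \emph{jump} always means a jump of $\eps L$. For $\delta>0$, let $\xi^\delta$ be
$\eps L$ with its jumps of norm greater than $\delta$ removed, and put
$M^\delta_t=\int_0^{t\wedge\Gamma}G_w\,d\xi^\delta_w$. Between the removed jumps,
$N$ and $M^\delta$ have the same increments. The function $D$ is $1$-Lipschitz,
and right continuity gives
\begin{equation}\label{atexit}
D(\theta_\Gamma)\le\eps^\gamma\quad\text{if }\Gamma<\infty.
\end{equation}
The letters $c,C$ denote positive constants that depend only on the assumptions.

\subsection{Auxiliary Lemmas}
The first two lemmas hold path by path, so they may be applied at random times.

\begin{lem}[Relaxation]\label{lem:relax}
If $0\le s<t\le\Gamma$ and $\osc[s,t]\le r\le1$, then
\[
\|\theta_t\|^2+\|\mm_t\|^2\le C(e^{-c(t-s)}+r).
\]
\end{lem}

\begin{lem}[No escape under small noise]\label{lem:trap}
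There are $a_0,c_0\in(0,1)$, with $4a_0<D(0)$, for which the following holds. Let
$\eps^\gamma\le a\le a_0$, $s\le\Gamma$ and $t>s$, where $s=0$ or $s\ge1$. If
$D(\theta_s)\ge2a$, $\|\mm_s\|\le c_0a$ and $\osc[s,t)\le c_0a$, then
$\Gamma\ge t$.
\end{lem}

\begin{lem}[Small jumps]\label{lem:doob}
For deterministic $s\ge0$ and $T,\delta,r>0$,
\[
\PP\Big(\sup_{s\le t\le s+T}\|M^\delta_t-M^\delta_s\|>r/2\ \Big|\ \FF_s\Big)
\le C_0\,\eps^\alpha T\,\delta^{2-\alpha}r^{-2},
\]
where $C_0$ depends only on $\alpha$ and the bound on $G$.
\end{lem}

\section{Proofs of the Results in Sec.~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix $h\in(0,1)$. We show that for all small $\eps$, uniformly in
$\theta_0\in\Omega^{-2\eps^\gamma}$,
\begin{equation}\label{tail}
e^{-(1+h)(x+h)}\le\PP(\lambda\Gamma>x)\le e^{-(1-h)(x-h)}
\qquad\text{for all }x\ge0.
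\end{equation}
The theorem is deduced from this in Step~5.

\step{Step 1. Constants.} We choose $a$, then $r$ and $S$, then $\delta$. None of
them depends on $\eps$. For $a\le a_0$ the set
\[
\B=\{y:\ \|y\|>1/a\ \text{ or }\ \dist(Ay,\partial\Omega)\le4a\}
\]
is bounded away from $0$, so it has finite measure. As $a\downarrow0$ it decreases
to a null set by Assumption~\ref{as:model}(c). Fix $a\le a_0$ with
$\nu(\B)\le h\kappa/4$.

Take $b,S_0$ from Assumption~\ref{as:model}(b) with $\eta=a^2$. Applying
Lemma~\ref{lem:relax} at all times in $[t-S_0,t)$, we can fix $r\le c_0a$ small
and $S\ge1$ large so that
\begin{equation}\label{R1}
s+S\le t\le\Gamma,\ \ \osc[s,t)\le r\quad\Longrightarrow\quad
\|\theta_{t-}\|\le a,\ \ \|\mm_t\|\le c_0a,\ \ \|G_t-A\|\le a^2.
\end{equation}
Finally fix $\delta>0$ with $C_0\delta^{2-\alpha}r^{-2}\le h\kappa/4$ and
$\delta\|A\|\le a$. Call a jump \emph{big} if its norm exceeds $\delta$.

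From now on let $\eps^\gamma\le r\le a$. Every jump in $\W$ is then big, so
$\kappa\eps^\alpha\le\lambda\le\Theta(\delta)\eps^\alpha$. Call a time $s$
\emph{safe} if $s\le\Gamma$, $D(\theta_s)\ge2a$ and $\|\mm_s\|\le c_0a$. A safe
time is strictly less than $\Gamma$ by~\eqref{atexit}, and Lemma~\ref{lem:trap}
gives
\begin{equation}\label{R2}
s\ge1\text{ safe},\ \ \osc[s,t)\le r\quad\Longrightarrow\quad\Gamma\ge t.
\end{equation}
Since $D(0)>4a$, the time $t$ in~\eqref{R1} is safe if no jump occurs at $t$.

\step{Step 2. Blocks.} Let $T=\eps^{-\alpha/2}$ and $t_k=S+kT$ for $k\ge0$, with
$\eps$ so small that $T\ge S$. Almost surely no jump occurs at any $t_k$. Call the
block $(t_k,t_{k+1}]$ \emph{fatal} if it contains a jump in $\W$. Given
$\FF_{t_k}$, this has probability $1-e^{-\lambda T}$. Call the block
\emph{regular} if
\begin{itemize}
\item[(i)] $\|M^\delta_t-M^\delta_{t_k}\|\le r/2$ throughout the block;
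\item[(ii)] it has at most one big jump, and none within time $S$ of either end;
\item[(iii)] it has no jump in $\B$.
\end{itemize}
Given $\FF_{t_k}$, each of (i) and (iii) fails with probability at most
$h\kappa\eps^\alpha T/4\le h\lambda T/4$, by Lemma~\ref{lem:doob} and Step~1.
Condition (ii) fails with probability at most
\[
(\Theta(\delta)\eps^\alpha T)^2+2S\,\Theta(\delta)\eps^\alpha
=O(\eps^\alpha)=o(\lambda T).
\]
So for small $\eps$ a block is irregular with conditional probability at most
$\frac34h\lambda T$.

\step{Step 3. What a regular block does.} We claim that for a regular block:
\begin{itemize}
\item[(A)] if it is fatal, then $\Gamma\le t_{k+1}$;
\item[(B)] if it is not fatal and $t_k$ is safe, then $t_{k+1}$ is safe.
\end{itemize}
If there is no big jump, the block is not fatal and $\osc[t_k,t_{k+1})\le r$. Then
(B) follows from~\eqref{R2} and~\eqref{R1}.

Otherwise let $y$ be the big jump and $\tau$ its time. Both $[t_k,\tau)$ and
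$[\tau,t_{k+1})$ have length at least $S$ and oscillation at most $r$. We may
assume $\tau\le\Gamma$: in (A) there is nothing to prove otherwise, and in (B) it
follows from~\eqref{R2}. By~\eqref{R1} and (iii), we have $\|\mm_\tau\|\le c_0a$
and
\[
\|\theta_\tau-Ay\|\le\|\theta_{\tau-}\|+\|G_\tau-A\|\,\|y\|\le2a,\qquad
\dist(Ay,\partial\Omega)>4a.
\]
If $y\in\W$, then $Ay$ and hence $\theta_\tau$ lie outside $\Omega$, which proves
(A). If $y\notin\W$, then $D(\theta_\tau)\ge2a$, so $\tau$ is safe.
Applying~\eqref{R2} and~\eqref{R1} to $[\tau,t_{k+1})$ proves (B).

\step{Step 4. The start.} Apply Lemma~\ref{lem:doob} on $[0,S]$ with the threshold
$\eps^\gamma$, and add the probability of a larger jump:
\[
\PP\big(\osc[0,S)>c_0\eps^\gamma\big)
\le C_0\eps^\alpha S\,\frac{\eps^{\gamma(2-\alpha)}}{(2c_0\eps^\gamma)^2}
+\eps^\alpha S\,\Theta(\eps^\gamma)=O(\eps^{\alpha(1-\gamma)}).
\]
Outside this event, Lemma~\ref{lem:trap} with $s=0$ and $\eps^\gamma$ in place of
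$a$ gives $\Gamma\ge S$, and then $t_0=S$ is safe by~\eqref{R1}. Thus $t_0$ is safe
with probability $1-o(1)$.

\step{Step 5. Multiplying over blocks.} Condition successively on the
$\FF_{t_k}$, and use Step~2 with (A) and (B). Since $\lambda T\to0$, for small
$\eps$ and all $k\ge0$ we get
\begin{align*}
\PP(\Gamma>t_k)&\le\big(e^{-\lambda T}+\tfrac34h\lambda T\big)^k
\le e^{-(1-h)\lambda Tk},\\
\PP(\Gamma>t_k)\ge\PP(t_k\text{ safe})&\ge
\PP(t_0\text{ safe})\big(e^{-\lambda T}-\tfrac34h\lambda T\big)^k
\ge(1-o(1))\,e^{-(1+h)\lambda Tk}.
\end{align*}
The grid $(\lambda t_k)$ starts at $\lambda S\to0$ and has mesh $\lambda T\to0$.
So~\eqref{tail} follows by monotonicity in $x$.

Let $Z$ be a standard exponential variable. By~\eqref{tail}, $\lambda\Gamma$ lies
stochastically between $Z/(1+h)-h$ and $Z/(1-h)+h$. As $x\mapsto e^{-ux}$ is
monotone, for $u>-1+h$ the value $\EE e^{-u\lambda\Gamma}$ lies between
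\[
\frac{(1+h)e^{uh}}{1+u+h}\qquad\text{and}\qquad\frac{(1-h)e^{-uh}}{1+u-h}.
\]
Choose $h\le\rho$ so small that both numerators belong to $[1-\rho,1+\rho]$ for
all $|u|\le1/\rho$. This gives the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:level}}\label{app:level}
\begin{proof}
We use~\eqref{convex}--\eqref{energy} from Appendix~\ref{app:relax}. Let $F=H$ on
$\partial\Omega$, so that $0\le F<H$ in $\Omega$. By~\eqref{convex},
$\|\nabla F\|\ge c$ at the points of $\overline\Omega$ where $F\ge H/2$.

Suppose a noise-free trajectory started in $\Omega^{-a}$ at time $s$ leaves this
set. Then for some $t>s$ we have $0<D(\wth_t)=\min_{[s,t]}D(\wth)<a$. Let $z$ be a
boundary point nearest to $\wth_t$. On the closed ball with center $\wth_t$ and
radius $D(\wth_t)$, $F$ is largest at $z$. So $\nabla F(z)$ is a positive multiple
of $z-\wth_t$. Also $\|\wth_w-z\|\ge\|\wth_t-z\|$ for $w\in[s,t]$. Hence
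\begin{equation}\label{outward}
\big\langle\tfrac{d}{dt}\wth_t,\nabla F(z)\big\rangle\ge0.
\end{equation}
For \Sgd\ the velocity is $-\nabla F(z)+O(a)$, which contradicts~\eqref{outward}
for small $a$.

For \Adam, the computation~\eqref{energy} with $r=0$ gives
\[
F(\wth_t)+\frac p2\int_s^t\|\wmm_w\|^2dw\le F(\wth_s)<H.
\]
Since $F(\wth_t)\ge H-O(a)$, the integral is $O(a)$ and
$\|\nabla F(\wth_s)\|\ge c$. The speed of $\wth$ is bounded, so
\[
\wmm_w=(1-e^{-\beta_1(w-s)})\big(\nabla F(\wth_s)+O(w-s)\big).
\]
Thus $\|\wmm_w\|\ge c(w-s)$ while $w-s$ is below a fixed constant, and this forces
$t-s=O(a^{1/3})$. The velocity at time $t$ is therefore a negative multiple of
$Q_t^{-1}(\nabla F(z)+O(a^{1/3}))$. As $Q_t$ has bounded condition number, this
contradicts~\eqref{outward} for small $a$.
\end{proof}

\section{Proofs of the Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:relax}}\label{app:relax}
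\begin{proof}
By Assumption~\ref{as:F}, $\Omega$ is bounded, $\nabla F$ is bounded in $\Omega$,
and
\begin{equation}\label{convex}
\langle y,\nabla F(y)\rangle\ge F(y)\ge\tfrac\mu2\|y\|^2\qquad(y\in\Omega).
\end{equation}
For $w\in[s,t]$ put $x_w=\theta_w-(N_w-N_s)$. This path is absolutely continuous,
and $\|x_w-\theta_w\|\le r$. By continuity it suffices to prove
$\|x_w\|^2+\|\mm_w\|^2\le C(e^{-c(w-s)}+r)$ for $s<w<t$, where
$\theta_w\in\Omega$. Derivatives below are taken almost everywhere.

\step{Step 1. \Sgd.} Here $\dot x=-\nabla F(\theta)$, so~\eqref{convex} gives
$\frac d{dw}\|x\|^2\le-\mu\|x\|^2+O(r)$. Integrating proves the claim.

\step{Step 2. The preconditioner of \Adam.} Here $\dot x=-P\mm$ with the diagonal
matrix $P_w=\mu_wQ_w^{-1}$. With $p=1/(v_{\max}+q)$ we claim
\begin{equation}\label{P}
\|\mm\|+\|P\mm\|\le C,\qquad P\succeq pI,\qquad\dot P\preceq\beta_1P.
\end{equation}
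The first bound holds because $\mu_w\mm_w$ is a weighted average of past gradients
and $Q\succeq qI$. The second follows from $1\le\omega_w\le\mu_w$. For the third,
write
\[
\frac{e^{\beta_1w}}{P_{w,ii}}=
\sqrt{\frac{\omega_w}{\mu_w}}\ \sqrt{\frac1{\mu_w}}\ \sqrt{e^{2\beta_1w}v_{w,i}}
+\frac{q\,e^{\beta_1w}}{\mu_w}.
\]
Every factor on the right is nondecreasing and locally absolutely continuous.
Indeed, $\dot v\ge-\beta_2v\ge-2\beta_1v$, and $\omega_w/\mu_w$ has logarithmic
derivative $\frac{\beta_1}{e^{\beta_1w}-1}-\frac{\beta_2}{e^{\beta_2w}-1}\ge0$. So
$e^{-\beta_1w}P_w$ is nonincreasing, as claimed.

\step{Step 3. A strict Lyapunov function.} The point $x$ may lie just outside
$\Omega$. The values of $F$ there do not affect the process up to $\Gamma$, so we
may assume that $\nabla F$ is bounded and Lipschitz on $\R^d$.\footnote{This is
Whitney's extension theorem~\cite[Ch.~VI, Theorem~4]{stein}: if $F$ and a vector
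field $g$ are bounded on a closed set and satisfy $\|g(x)-g(y)\|\le\ell\|x-y\|$ and
$|F(y)-F(x)-\langle g(x),y-x\rangle|\le\ell\|x-y\|^2$ there, then $F$ extends to
$\R^d$ with a bounded Lipschitz gradient extending $g$. Assumption~\ref{as:F}
gives these bounds on $\overline\Omega$. No extension is needed if $\nabla F$ is
already locally Lipschitz on $\R^d$.} Put $K=\langle\mm,P\mm\rangle$ and
$E=F(x)+K/(2\beta_1)$. By~\eqref{P},
\begin{equation}\label{energy}
\dot E=\langle P\mm,\nabla F(\theta)-\nabla F(x)\rangle-K
+\frac{\langle\mm,\dot P\mm\rangle}{2\beta_1}\le-\frac K2+O(r).
\end{equation}
Young's inequality, \eqref{convex} and~\eqref{P} give
$|\langle\theta,\mm\rangle|\le\frac12F(\theta)+K/(\mu p)$. Hence
\[
\frac d{dw}\langle x,\mm\rangle=-K+\beta_1\langle x,\nabla F(\theta)-\mm\rangle
\ge\frac{\beta_1}2F(\theta)-\Big(1+\frac{\beta_1}{\mu p}\Big)K-O(r).
\]
Let $V=E-\zeta\langle x,\mm\rangle$ and $U=F(\theta)+K$. For a small enough
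constant $\zeta>0$, the last three inequalities yield
\[
cU-O(r)\le V\le CU+O(r),\qquad\dot V\le-cU+O(r).
\]
So $\dot V\le-(c/C)V+O(r)$. Since $V$ is bounded, integration gives
$U_w\le C(e^{-c(w-s)}+r)$ with new constants. Finally
$U\ge\frac\mu2\|\theta\|^2+p\|\mm\|^2$ and $\|x-\theta\|\le r$, which proves the
claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trap}}
\begin{proof}
Choose $a_0<\min(1,D(0)/4)$ so that Assumption~\ref{as:model}(a) applies to all
$a\le2a_0$. Suppose $\Gamma<t$. By~\eqref{atexit}, $D(\theta_\Gamma)\le a$, so
$\Gamma>s$. By Lemma~\ref{lem:relax} there is $T_0$ such that, for every small
$c_0$, the inequality $\Gamma-s\ge T_0$ would give $\|\theta_\Gamma\|\le a_0$ and
so $D(\theta_\Gamma)>3a_0$. Hence $\Gamma-s<T_0$.

Let $\wth$ be the noise-free trajectory from $\theta_s$ at time $s$. It stays in
$\Omega^{-2a}$. Put $g(w)=\sup_{[s,w]}\|\theta-\wth\|$ for $w\in[s,\Gamma]$. For
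\Adam,
\[
\mm_w-\wmm_w=e^{-\beta_1(w-s)}\mm_s+\beta_1\int_s^we^{-\beta_1(w-w')}
\big(\nabla F(\theta_{w'})-\nabla F(\wth_{w'})\big)\,dw'.
\]
Now $\mu_w(1-e^{-\beta_1(w-s)})\le1$, and either $\mm_s=0$ or $s\ge1$. Therefore
$\mu_w\|\mm_w-\wmm_w\|\le\mu_1c_0a+\ell g(w)$. For both algorithms, the drifts of
$\theta$ and $\wth$ thus differ by at most $C(c_0a+g(w))$, and
\[
g(w)\le c_0a+C\int_s^w\big(c_0a+g(w')\big)\,dw'.
\]
Gr\"onwall's lemma gives $g(\Gamma)\le2c_0a\,e^{CT_0}$, which is less than $a$ for
small $c_0$. Then $D(\theta_\Gamma)\ge2a-g(\Gamma)>a$, a contradiction.
\end{proof}

\noindent\textbf{Remark.} In Definition~\ref{def:free} one may instead let the
noise-free trajectory carry its own second moment $\widehat v$, as in~\cite{zhou},
with $\widehat v_s=v_s$. If the sample gradients are Lipschitz, the same proof
applies. Indeed, $\sqrt{\omega_wv_{w,i}}$ is a weighted $L^2$ norm in which the
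gradients on $[s,w]$ have total weight at most $1$. Minkowski's inequality then
gives $\|Q_w-\widehat Q_w\|\le Cg(w)$, so the bound on the drifts is unchanged.

\end{document}
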